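# Minimal time for the approximate control of homogeneous piezoelectric solids of generic shape

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how long it takes to bring a three-dimensional homogeneous piezoelectric solid close to a prescribed displacement and velocity. The model is the quasi-static hyperbolic-elliptic system, and the only control is an unconstrained electric flux on the whole boundary. For a Baire-generic smooth shape, every positive time is enough if and only if the slowness polynomial of the material is irreducible. If it is reducible, every Lipschitz shape has a positive waiting time. We determine that time for generic shapes, under a nondegeneracy condition on the coupling. With their tabulated constants, quartz and gallium arsenide have generic minimal time zero. For the ceramic PZT-4 it is twice the inradius, measured in the travel time of one shear wave.

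**Keywords:** piezoelectricity, electric flux, approximate controllability, minimal time, generic domains, slowness surface.

## 1 Introduction

This paper is concerned with the time needed to give a piezoelectric solid a desired shape by electrical means. Antil, Brown and Sayas [1] studied the optimal control of such a solid through the normal component $z$ of the electric displacement. They named the attainment of a shape at a given time as an application. We ask for which times this is possible, up to an arbitrarily small error.

Their state equations leave room for two answers. The elastic displacement obeys a wave equation, which suggests that one must wait for sound to reach the middle of the body. The potential obeys an elliptic equation, so the control exerts a force everywhere at once. That force, however, is generated by a single scalar function on the boundary, and it has to steer three displacements and three velocities in the volume.

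Let $\Omega\subset\mathbb R^3$ be filled with a homogeneous material. Let $T_\star$ be the infimum of the times at which the reachable states are dense in the energy space, with rigid motions removed and no bounds on $z$. We prove the following, where $P$ is the determinant of the symbol of the system.

- If $P$ is irreducible, then $T_\star=0$ for a generic $C^\infty$ shape, for every division of the boundary into a clamped and a free part.
- If $P$ is reducible, then $T_\star>0$ for every Lipschitz shape.
- In the reducible case, for a generic shape and a nondegenerate coupling, $T_\star$ is the longest time for which a wave governed by a hyperbolic factor of $P$ can stay inside the body.

Controllability in finite time has been studied for this system with mechanical actuation. Lasiecka and Miara [14] obtained exact controllability with an elastic and an electric control on the whole boundary. Kapitonov, Miara and Perla Menzala [12] derived it for layered bodies from boundary stabilization. In isotropic elasticity, the region that can be controlled is the one filled by shear waves [4]. We know of no earlier result on small times, or on the value of the minimal time, for the three-dimensional piezoelectric system.

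Several of our tools have precedents. Approximate controllability for generic domains goes back to Lions and Zuazua [15]; see also [6]. Those works use eigenfunctions, which are not enough here because the time interval is short. Testing boundary perturbations with rapidly oscillating solutions is a method of Henry [8]. The principle that an overdetermined problem forces the boundary to be special is familiar from free boundary and scattering theory [13, 5]. The link between irreducible factors and compactly supported solutions is due to John [11], and Lemma 3.2 is a version of his theorem for a characteristic initial plane. Irreducibility of elastic slowness polynomials was used for an inverse problem in [9]. The main new step is Theorem 4.7: on a generic smooth surface, five of the eight Cauchy data determine a time derivative of the other three, locally in space and time.

Section 2 states the problem and the main theorems. Section 3 treats the adjoint problem and gives the lower bound for $T_\star$. Section 4 proves the uniqueness theorem and the upper bound. Section 5 works out three classes of materials. Two routine constructions are left for Appendix A.

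## 2 The control problem and the main results

Let $\Omega\subset\mathbb R^3$ be a bounded Lipschitz domain with boundary $\Gamma$ and outward normal $\boldsymbol\nu$. A *partition* is a pair of disjoint relatively open sets $\Gamma_D,\Gamma_N\subset\Gamma$ whose union has full surface measure. Either set may be empty.

The density $\rho>0$ and the tensors $\mathcal C,\mathcal E,\boldsymbol\kappa$ are constant. The tensor $\mathcal C$ has the usual symmetries and is positive definite on symmetric matrices. The tensor $\mathcal E$ maps vectors to symmetric matrices, and $\boldsymbol\kappa$ is symmetric positive definite. For $U=(\mathbf u,\psi)$ put
$$
\sigma(U):=\mathcal C\boldsymbol\varepsilon(\mathbf u)+\mathcal E\nabla\psi,\qquad 
\mathbf d(U):=\mathcal E^\top\boldsymbol\varepsilon(\mathbf u)-\boldsymbol\kappa\nabla\psi ,
$$
where $\boldsymbol\varepsilon$ is the symmetric gradient. Let $\Sigma(U)$ be the $4\times3$ matrix formed by $\sigma(U)$ and the row $\mathbf d(U)^\top$. The expression $\Sigma(U):\nabla W$ is symmetric in $U$ and $W$. Dot products of complex vectors are bilinear.

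### 2.1 The state equation

As in [1], the controls belong to
$$
\mathcal Z_T:=\{z\in H^1(0,T;L^2_0(\Gamma)):z(0)=0\},
$$
where $L_0^2$ denotes functions of zero mean. The state starts from rest and satisfies
$$
\begin{aligned}
&\rho\ddot{\mathbf u}=\operatorname{div}\sigma,\qquad \nabla\cdot\mathbf d=0\quad\text{in }\Omega,\\
&\mathbf u=0\ \text{ on }\Gamma_D,\qquad \sigma\boldsymbol\nu=0\ \text{ on }\Gamma_N,\qquad \mathbf d\cdot\boldsymbol\nu=z\ \text{ on }\Gamma .
\end{aligned}
$$
Let $\mathbf H^1_D$ be the space of $H^1$ vector fields that vanish on $\Gamma_D$. The weak form is
$$
\langle\rho\ddot{\mathbf u},\mathbf w\rangle+(\Sigma(U),\nabla W)_\Omega=\langle z,\varphi\rangle_\Gamma\qquad\forall\,W=(\mathbf w,\varphi)\in\mathbf H^1_D\times H^1(\Omega).\tag{2.1}
$$
By [1, Theorem 3.1] there is a unique solution with $\mathbf u\in C([0,T];\mathbf H^1_D)\cap C^1([0,T];\mathbf L^2)$, once the additive constant in $\psi$ is fixed.

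### 2.2 The control problem

Let $\mathcal M$ be the space of infinitesimal rigid motions in $\mathbf H^1_D$, which is zero unless $\Gamma_D=\emptyset$. Let $\mathbf V\subset\mathbf H^1_D$ and $\mathbf L\subset\mathbf L^2(\Omega)$ consist of the fields that are $L^2$-orthogonal to $\mathcal M$. Testing (2.1) with $\mathcal M$ shows that
$$
\mathcal R_T:=\{(\mathbf u(T),\dot{\mathbf u}(T)):z\in\mathcal Z_T\}\subset\mathbf V\times\mathbf L .
$$
These spaces increase with $T$, since a control can be delayed. The *minimal time* is
$$
T_\star:=\inf\{T>0:\mathcal R_T\text{ is dense in }\mathbf V\times\mathbf L\}\in[0,\infty].
$$
Density of $\mathcal R_T$ means that, for every target $(\mathbf u_d,\mathbf v_d)\in\mathbf V\times\mathbf L$, the minimum over $\mathcal Z_T$ of
$$
\tfrac12\|\mathbf u(T)-\mathbf u_d\|_{1,\Omega}^2+\tfrac12\|\dot{\mathbf u}(T)-\mathbf v_d\|_\Omega^2+\tfrac\alpha2\int_0^T\|\dot z\|_\Gamma^2\,dt
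$$
tends to zero with $\alpha$. We do not impose the bound constraints of [1].

To define generic shapes, fix any bounded smooth domain $\Omega_0$. The smooth embeddings $\Phi:\overline{\Omega}_0\to\mathbb R^3$ form a Baire space in the $C^\infty$ topology. A property holds *for a generic shape* if it holds for $\Omega=\Phi(\Omega_0)$ for a residual set of $\Phi$. Such shapes include strictly convex bodies arbitrarily close to a ball.

### 2.3 The slowness polynomial and the minimal time

For $k\in\mathbb C^3$ define
$$
A(k)\mathbf v:=(\mathcal C(\mathbf v\otimes k))k,\qquad \mathbf e(k):=(\mathcal Ek)k,\qquad\kappa(k):=\boldsymbol\kappa k\cdot k,
$$
$$
Q(k):=\begin{pmatrix}A(k)&\mathbf e(k)\\ \mathbf e(k)^\top&-\kappa(k)\end{pmatrix},\qquad J:=\operatorname{diag}(1,1,1,0).
$$
Writing $\lambda$ for $\rho\partial_t^2$, the equations in $\Omega$ are
$$
\mathcal LU:=\operatorname{div}\Sigma(U)-\lambda JU=-(Q(-i\nabla)+\lambda J)U=0 .
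$$
The *slowness polynomial* is
$$
P(\lambda,k):=-\det(Q+\lambda J)=\kappa\det(\lambda+A)+\mathbf e\cdot\operatorname{adj}(\lambda+A)\,\mathbf e=\kappa\det(\lambda+\bar A),\tag{2.2}
$$
where $\bar A:=A+\mathbf e\mathbf e^\top/\kappa$ is positive definite for real $k\neq0$.

The polynomial $P$ is homogeneous of degree eight if $\lambda$ has weight two. It is cubic in $\lambda$, and its leading coefficient $\kappa(k)$ is irreducible. Its factorization into irreducibles in $\mathbb C[\lambda,k]$ therefore has the form
$$
P=P_0P_1\cdots P_r,\qquad 0\le r\le3,\tag{2.3}
$$
where $P_0$ has leading coefficient $\kappa(k)$ and $P_1,\dots,P_r$ are monic in $\lambda$. We write $P_i(\partial):=P_i(\rho\partial_t^2,-i\nabla)$.

**Theorem 2.1.** *For a homogeneous material, the following are equivalent:*

*(a) $P$ is irreducible;*

*(b) $T_\star=0$ for some bounded Lipschitz domain and some partition;*

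*(c) $T_\star=0$ for a generic shape and every partition.*

In what follows $I$ is a bounded open time interval. A function $v\in C^\infty(\mathbb R^3\times I)$ is *confined* if it vanishes outside $\overline\Omega\times I$. For $i\geq1$, let $T_i(\Omega)$ be the supremum of the lengths $|I|$ for which $P_i(\partial)v=0$ has a nonzero confined solution.

We call the coupling *nondegenerate* if both of the following hold:

- (N1) the map $\mathbf q\mapsto(\mathcal E\mathbf q)N$ is invertible for some $N\in\mathbb R^3$;
- (N2) $\kappa(k)$ and the three components of $\mathbf e(k)$ are linearly independent quadratic forms.

**Theorem 2.2.** *Suppose that $P$ is reducible. For every bounded Lipschitz domain and every partition, $0<T_i(\Omega)<\infty$ and*
$$
T_\star\ge\max_{1\le i\le r}T_i(\Omega).\tag{2.4}
$$
*If the coupling is nondegenerate, equality holds for a generic shape and every partition. For a factor $P_i=\lambda+\mathrm Gk\cdot k$ with $\mathrm G$ symmetric,*
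$$
T_i(\Omega)=2\max_{x\in\overline\Omega}\ \min_{y\in\Gamma}\big(\rho\,\mathrm G^{-1}(x-y)\cdot(x-y)\big)^{1/2}.\tag{2.5}
$$

The proofs are completed in Section 4.4.

## 3 The adjoint problem and confined waves

### 3.1 Silent waves

For $\mathbf p\in\mathbf V$, let $\xi_{\mathbf p}\in H^1(\Omega)/\mathbb R$ solve $(\mathbf d(\mathbf p,\xi_{\mathbf p}),\nabla\varphi)_\Omega=0$ for all $\varphi\in H^1(\Omega)$. The form
$$
(\mathcal C\boldsymbol\varepsilon(\mathbf p),\boldsymbol\varepsilon(\mathbf w))_\Omega+(\boldsymbol\kappa\nabla\xi_{\mathbf p},\nabla\xi_{\mathbf w})_\Omega
$$
is symmetric and, by Korn's inequality, coercive on $\mathbf V$. It defines a positive definite self-adjoint operator $\mathbb A$ in $\mathbf L$. For $z=0$, equation (2.1) becomes $\rho\ddot{\mathbf p}+\mathbb A\mathbf p=0$.

A *silent wave* on $I$ is a solution $(\mathbf p,\xi)\in C^\infty(I;\mathbf V\times H^1_0(\Omega))$ of (2.1) with $z=0$. Both its flux and its potential vanish on $\Gamma$.

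**Proposition 3.1.** *$T_\star$ is the supremum of the lengths of the intervals that carry a nonzero silent wave, with $\sup\emptyset=0$.*

*Proof.* Put $\omega(\mathbf u,\mathbf p):=\langle\rho\dot{\mathbf u},\mathbf p\rangle-\langle\rho\dot{\mathbf p},\mathbf u\rangle$. Let $\mathbf u$ be a controlled state and $(\mathbf p,\xi)$ an uncontrolled solution that is smooth in time. Testing each equation with the other solution gives
$$
\omega(\mathbf u,\mathbf p)(T)=\int_0^T\langle z,\xi\rangle_\Gamma\,dt.\tag{3.1}
$$
A nonzero silent wave on $I\supset[0,T]$ has nonzero data at $T$, by conservation of energy. It therefore defines a nonzero functional that annihilates $\mathcal R_T$.

Conversely, suppose that $\mathcal R_T$ is not dense. Then there is a nonzero uncontrolled solution $\mathbf p\in C(\mathbb R;\mathbf L)\cap C^1(\mathbb R;\mathbf V')$ with $\omega(\mathbf u,\mathbf p)(T)=0$ for every controlled state. Let $z$ be supported in $(\epsilon,T-\epsilon)$ and let $|s|<\epsilon$. The pairing $\omega$ is constant once the control has stopped, and $z(\cdot+s)$ is also a control. Hence
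$$
\omega(\mathbf u,\mathbf p(\cdot-s))(T)=\omega(\mathbf u(\cdot+s),\mathbf p)(T)=0 .
$$
Average in $s$ against a mollifier. This produces a solution $\mathbf p_\epsilon\in C^\infty(\mathbb R;\mathbf V)$, which is nonzero for small $\epsilon$. By (3.1), its potential is constant on $\Gamma$ at each time in $(\epsilon,T-\epsilon)$. Subtracting this constant gives a silent wave on that interval. ∎

### 3.2 Confined waves

**Lemma 3.2.** *The polynomial $G(\tau,k):=P_0(\rho\tau^2,k)$ is irreducible. On any interval, the only confined solution of $P_0(\partial)v=0$ is zero.*

*Proof.* If $P_0=\kappa$, the first assertion is clear and the second follows by Fourier transformation. Assume that $G$ has degree $2d\geq2$ in $\tau$.

A nonconstant divisor of $G$ that is even in $\tau$ is a constant multiple of $G$, since $P_0$ is irreducible. No divisor is odd, since $P(0,\cdot)\not\equiv0$. So if $R$ were a proper irreducible factor, $G$ would be a constant multiple of $R(\tau,k)R(-\tau,k)$. This would make $\kappa$ a square, which it is not.

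The spatial Fourier transform $\hat v(k,t)$ is entire in $k$ and satisfies $G(\partial_t,k)\hat v=0$. Using polynomial division, define
$$
b_t(\tau,k):=\frac{G(\partial_t,k)-G(\tau,k)}{\partial_t-\tau}\,\hat v(k,t).
$$
This is entire in $k$ and polynomial in $\tau$, with leading term $\rho^d\kappa\hat v\,\tau^{2d-1}$. On $\{G=0\}$ we have $\partial_tb=\tau b$, so
$$
b_{t_2}=e^{\tau(t_2-t_1)}b_{t_1}\quad\text{on }\{G=0\}.\tag{3.2}
$$

Suppose that $\hat v(\cdot,t_1)\not\equiv0$. For generic $k$, the polynomial $b_{t_1}(\cdot,k)$ cannot vanish at all of the $2d$ distinct roots of $G(\cdot,k)$. Analytic continuation permutes these roots transitively. Hence there is a point $k^1$, with $\kappa(k^1)\ne0$, at which $b_{t_1}$ vanishes at none of them.

Since $\kappa$ does not divide $G$, there is also a point $k^0$ with $\kappa(k^0)=0$ and $G(\cdot,k^0)\not\equiv0$. On the complex line through $k^0$ and $k^1$, some root is unbounded near $k^0$. By Puiseux's theorem it has a parametrization $k=k^0+w^l(k^1-k^0)$, $\tau=\tau(w)$, where $\tau$ has a pole at $w=0$.

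Along this branch, $b_{t_1}$ and $b_{t_2}$ are meromorphic at $w=0$. The first is not identically zero, because the product of $b_{t_1}$ over all roots is meromorphic on the line and nonzero at $k^1$. By (3.2), $e^{\tau(w)(t_2-t_1)}$ is meromorphic at $w=0$. This is false for $t_2\neq t_1$. ∎

**Proposition 3.3.** *Let $\Omega$ be a bounded Lipschitz domain and $i\ge1$. Then $0<T_i(\Omega)<\infty$, and (2.5) holds if $P_i$ has degree one in $\lambda$. Moreover $T_\star\ge T_i(\Omega)$ for every partition.*

*Proof.* For real $k\ne0$, the roots of $P_i(\cdot,k)$ are negative by (2.2). Thus $P_i(\partial)$ is a homogeneous hyperbolic operator whose phase speeds have a lower bound $c>0$. Its Cauchy problem is well posed in $C^\infty$ with finite speed of propagation [10, Section 12.5]. Data supported in a small interior ball give $T_i>0$.

For the upper bound we use Holmgren's theorem in the following form [10, Theorem 8.6.8]. Suppose that a solution in an open convex set vanishes in an open convex subset. If every characteristic hyperplane that meets the set meets the subset, then the solution is zero.

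Apply this around a segment $\{x_0\}\times I$ with $x_0\notin\overline\Omega$. It shows that a confined solution vanishes where $|x-x_0|<c\operatorname{dist}(t,\partial I)$. If $c|I|>2\max_{x\in\overline\Omega}\operatorname{dist}(x,\Gamma)$, the solution vanishes for $t$ near the midpoint of $I$, and hence everywhere.

When $P_i=\lambda+\mathrm Gk\cdot k$, a linear change of variables gives the standard wave operator, for which $c=1$. The bound just proved is then the right side of (2.5). It is approached by data concentrated, at the midpoint of $I$, near a maximizing point $x$.

Finally, let $v\neq0$ be a confined solution on $I$. The matrix $Q+\lambda J$ is singular over the fraction field of $\mathbb C[\lambda,k]/(P_i)$. So there is a polynomial vector $M$ with $(Q+\lambda J)M\equiv0$ and $M\not\equiv0$ modulo $P_i$. Then $U:=\partial_1^2M(\partial)v$ is confined and $\mathcal LU=0$.

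To see that $U\neq0$, take a component of $M$ that is coprime to $P_i$. Together they generate an ideal containing a nonzero polynomial $R(k)$. If $U=0$, then $\partial_1^2R(-i\nabla)v=0$, which forces $v=0$.

All derivatives of $U$ vanish on $\Gamma$, and the factor $\partial_1^2$ makes the displacement orthogonal to $\mathcal M$. The real or imaginary part of $U$ is therefore a nonzero silent wave, and Proposition 3.1 applies. ∎

## 4 Uniqueness at a generic boundary

Throughout this section we assume that **$P$ is irreducible or the coupling is nondegenerate**. We show that on a generic shape a time derivative of every silent wave is confined. The clamped and free boundary conditions are treated in parallel.

### 4.1 The half-space problem

Let $N,\eta\in\mathbb R^3$ be linearly independent, and for the moment let $\lambda\geq0$ be a number. A field $e^{i\eta\cdot x}W(s)$, with $s=N\cdot x$ and $W=(\mathbf w,\varphi)$, is annihilated by $\mathcal L$ when
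$$
Q(i\eta+N\partial_s)W=\lambda JW.\tag{4.1}
$$
We require decay as $s\to+\infty$ and $\varphi(0)=1$. At $s=0$ we also impose $\mathbf w=0$ in the clamped case and $\sigma N=0$ in the free case.

**Lemma 4.1.** *This problem has a unique solution. It depends analytically on $(N,\eta,\lambda)$, up to and including $\lambda=0$.*

The proof is in Appendix A. Define the mechanical response
$$
\mathbf y(N,\eta,\lambda):=\begin{cases}\mathbf w'(0)&\text{(clamped)},\\ \mathbf w(0)&\text{(free)},\end{cases}
$$
and let $\sum_j\mathbf y_j(N,\eta)\lambda^j$ be its Taylor series. The response does not change if a multiple of $N$ is added to $\eta$.

**Proposition 4.2.** *For a dense set of $N$, the vectors $\mathbf y_j(N,\eta)$ span $\mathbb C^3$ as $j$ and $\eta$ vary.*

*Proof.* If they do not span, then by analyticity in $\lambda$ there is $\mathbf f\ne0$ with
$$
\mathbf f\cdot\mathbf y(N,\eta,1)=0\qquad\text{for all }\eta.\tag{4.2}
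$$

*The irreducible case.* By Lemma 3.2, $\{P(1,k)=0\}$ is an irreducible surface of degree eight. It has no real points at infinity. By Bertini's theorem, a dense set of real affine planes cut it in irreducible curves of degree eight.

We use a theorem of Pirola and Schlesinger [17, Theorem 1.1]: for an irreducible plane curve, projection from any point outside a finite set has the full symmetric group as its monodromy group. Apply it to the points at infinity of the above planes. For a dense set of real $N$, continuation in $\eta\in\mathbb C^3$ then realizes every permutation of the eight roots $\mu_j$ of $P(1,\eta+\mu N)$. Fix such an $N$.

Where the roots are simple, the solution space of (4.1) has a basis $V_je^{i\mu_js}$, $1\le j\le8$, that is locally holomorphic in $\eta$. On this space consider the map
$$
W\longmapsto(\mathbf w(0),\ \mathbf f\cdot\mathbf w'(0))\quad\text{(clamped)},\qquad
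W\longmapsto(\sigma N|_{s=0},\ \mathbf f\cdot\mathbf w(0))\quad\text{(free)}.
$$
It is onto $\mathbb C^4$, because $W(0)$ and $W'(0)$ are arbitrary and $Q(N)$ is invertible.

By (4.2), the minor of its $4\times8$ matrix formed by the four decaying modes vanishes on an open set of real $\eta$. Continuation carries these four modes to any other four. So every $4\times4$ minor vanishes, which contradicts surjectivity.

*The nondegenerate case.* Choose $N$ in the dense set where the map in (N1) is invertible, and write $\bar A=\bar A(N)$. Take $\lambda=1$, replace $\eta$ by $\epsilon\eta$, and let $\epsilon\downarrow0$.

At $\epsilon=0$ the characteristic polynomial is $\mu^2\kappa(N)\det(1+\mu^2\bar A)$. The decaying solutions have $\mathbf w=e^{-s\bar A^{-1/2}}\mathbf a$, with traction $-\bar A^{1/2}\mathbf a$ at $s=0$. This three-dimensional space continues analytically to small $\epsilon$.

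Since $P(1,\epsilon k)=\epsilon^2\kappa(k)+O(\epsilon^4)$, the fourth decaying mode has wave vector $k=\epsilon\zeta+O(\epsilon^2)$, where
$$
\zeta=\eta+\mu_0N,\qquad\kappa(\zeta)=0,\qquad\operatorname{Im}\mu_0>0 .
$$
Normalize its potential to one. Its displacement is $-(1+A(k))^{-1}\mathbf e(k)=-\epsilon^2\mathbf e(\zeta)+O(\epsilon^3)$, and its traction is $i\epsilon(\mathcal E\zeta)N+O(\epsilon^2)$. Adding the other three modes to meet the boundary condition gives
$$
\mathbf y(N,\epsilon\eta,1)=\begin{cases}-\epsilon^2\bar A^{-1/2}\mathbf e(\zeta)+O(\epsilon^3)&\text{(clamped)},\\ i\epsilon\,\bar A^{-1/2}(\mathcal E\zeta)N+O(\epsilon^2)&\text{(free)}.\end{cases}
$$

Put $\mathbf g=\bar A^{-1/2}\mathbf f$. By (4.2), $\mathbf g\cdot\mathbf e(\zeta)$ or $\mathbf g\cdot(\mathcal E\zeta)N$ vanishes at infinitely many points of the irreducible conic $\kappa(\zeta)=0$. That form is therefore divisible by $\kappa$. This contradicts (N2) in the clamped case and (N1) in the free case. ∎

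### 4.2 Constraints on the boundary data

Fix orthonormal coordinates $x=(x',x_3)$, a cylinder $Z=B\times(a,b)$ over an open disc, and an interval $I$. Let $\mathcal O:=\{h\in C^\infty(\overline B):a<h<b\}$. For $h\in\mathcal O$, let $\Gamma_h$ be its graph, let $\Omega_h$ be the part of $Z$ above the graph, and put $N=(-\nabla h,1)$.

Let $\mathcal S(h)$ be the set of $U=(\mathbf p,\xi)$ in the closed unit ball of $L^2(I;H^1(\Omega_h)^4)$ that solve $\mathcal LU=0$ and satisfy on $\Gamma_h$
$$
\xi=0,\qquad\mathbf d\cdot N=0,\qquad\text{and}\qquad \mathbf p=0\ \text{(clamped)}\quad\text{or}\quad\sigma N=0\ \text{(free)}.
$$
The natural conditions are understood weakly. Nothing is imposed on the rest of $\partial\Omega_h$.

For $\theta\in C_c^\infty(I)$, put $U_\theta:=\int_IU\theta\,dt$ and $\lambda U_\theta:=U_{\rho\ddot\theta}$. Then $\operatorname{div}\Sigma(U_\theta)=J\lambda U_\theta$. The remaining Cauchy data are collected in a function on $B$:
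$$
X_\theta:=\sigma(U_\theta)N|_{\Gamma_h}\quad\text{(clamped)},\qquad 
X_\theta:=(\tilde{\mathbf p},\partial_1\tilde{\mathbf p},\partial_2\tilde{\mathbf p})\quad\text{(free)},
$$
where $\tilde{\mathbf p}(x'):=\mathbf p_\theta(x',h(x'))$.

After a change of sign in its last row, the static system is coercive on $H^1$ modulo $L^2$. The field $U_\theta$ has zero Dirichlet data in the clamped case and zero Neumann data in the free case. Elliptic regularity [16, Chapter 4], applied repeatedly to the fields $\lambda^jU_\theta$, shows that $U_\theta$ is smooth up to $\Gamma_h$. On a compact subset of $Z$, its $H^m$ norm is bounded in terms of $\theta$, the subset, and the $C^m$ norm of $h$ near the projection of the subset.

By the trace theorem, $X_\theta$ is then bounded in $H^{m-3/2}_{\rm loc}(B)$. In particular, for $g\in C_c^\infty(B)$,
$$
\int_Bg\,X_\theta\,e^{i\zeta\cdot x'}dx'=O(|\zeta|^{3/2-m}),\tag{4.3}
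$$
uniformly for $U\in\mathcal S(h)$ and $h$ bounded in $C^m$.

A *symbol* is a row vector $F$ that is polynomial in $\lambda$ and in finitely many variables $h_\alpha$, $|\alpha|\ge2$, with complex coefficients that are smooth functions of $\nabla h\in\mathbb R^2$. We write $F[h]$ for its value at $h_\alpha=\partial^\alpha h(x')$. In the expression $F[h]X_\theta$, the variable $\lambda$ acts on $\theta$ as above. The *flat part* $F^\flat$ is obtained by setting $h_\alpha=0$ for $|\alpha|\geq2$.

We call $F$ a *constraint* if, for a residual set of $h\in\mathcal O$,
$$
F[h]X_\theta=0\qquad\text{for all }U\in\mathcal S(h)\text{ and all }\theta .
$$

**Lemma 4.3.** *Let $F$ be a symbol. Suppose that for every $h\in\mathcal O$, every $0\le\chi\in C_c^\infty(B)$, every $\theta$ and all large $m$, there are $h_n\in\mathcal O$ with $h_n\to h$ in $C^{m-1}$ and*
$$
\sup_{U\in\mathcal S(h_n)}\Big|\int_B\chi\,F[h]X_\theta\,dx'\Big|\longrightarrow0 .
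$$
*Then $F$ is a constraint.*

*Proof.* Fix $\chi$, $\theta$ and $c>0$. Let $E$ be the set of $h$ for which some $U\in\mathcal S(h)$ has $|\int\chi F[h]X_\theta|\geq c$.

The set $E$ is closed. Indeed, if $h_i\in E$ and $h_i\to h$, pull the corresponding solutions back to $\Omega_h$ by diffeomorphisms tending to the identity. A subsequence converges weakly to an element of $\mathcal S(h)$. By the elliptic bounds, the functions $X_\theta$ converge locally uniformly.

The set $E$ also has empty interior. Every $C^\infty$ neighborhood of $h$ contains a $C^{m-1}$ neighborhood for large $m$. For such $m$ we have $F[h_n]\to F[h]$ uniformly, so the hypothesis gives $h_n\notin E$ for large $n$.

Now take the union of the sets $E$ over rational $c$ and countable dense sets of $\chi$ and $\theta$. ∎

### 4.3 Perturbation by ripples

Given a finite set $\Lambda\subset\mathbb R^2$ with $\Lambda\cap(-\Lambda)=\emptyset$, define
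$$
\delta_n(x'):=n^{-m}\chi(x')\sum_{\zeta\in\Lambda}\big(2+e^{in\zeta\cdot x'}+e^{-in\zeta\cdot x'}\big)\ \ge0.\tag{4.4}
$$
This sequence is bounded in $C^m$ and tends to zero in $C^{m-1}$. We use it twice, first to produce constraints and then to remove the curvature terms from them. Constants in the estimates may depend on $h,\chi,\theta,m,\Lambda$, but not on $n$ or on $U\in\mathcal S(h_n)$.

We need oscillating approximate solutions on the unperturbed surface. In the next lemma $\lambda$ is an indeterminate, and the estimates hold for each coefficient.

**Lemma 4.4.** *Let $\eta=(\eta',0)\ne0$. There are profiles $W_j=(\mathbf w_j,\varphi_j)$, $j\ge0$, that depend on $(\lambda,h)$ as symbols do and decrease rapidly in $s\geq0$ with all their derivatives, with the following properties. For $h\in\mathcal O$ and every $K$, the field*
$$
W^n=(\mathbf w^n,\varphi^n):=e^{in\eta\cdot x}\sum_{j=0}^Kn^{-j}W_j[h]\big(x',n(x_3-h(x'))\big)
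$$
*satisfies $\mathcal LW^n=O(n^{1-K})$ in $\Omega_h$. On $\Gamma_h$ it satisfies $\mathbf w^n=0$ in the clamped case and $\sigma(W^n)N=O(n^{-K})$ in the free case. Moreover $W^\flat_{2j+1}=0$, and $W_{2j}^\flat$ is the term of degree $j$ in the Taylor series in $\lambda$ of the solution of Lemma 4.1.*

The proof is in Appendix A. On $\Gamma_h$, write
$$
\sigma(W^n)=e^{in\eta\cdot x}\sum_{j\le K}n^{1-j}S_j+O(n^{-K}),
$$
and denote the columns of a matrix by superscripts. With $\mathbf w_{-1}=0$, define symbols $R_j$ by
$$
R_jX:=\begin{cases}\partial_s\mathbf w_j|_{s=0}\cdot X&\text{(clamped)},\\[2pt] \lambda\mathbf w_{j-1}|_{s=0}\cdot\tilde{\mathbf p}+\sum_{\beta=1}^2S_j^\beta\cdot\partial_\beta\tilde{\mathbf p}&\text{(free)}.\end{cases}
$$
For affine $h$ the profiles do not depend on $x'$, so $S^\flat_{2j+1}=0$. Hence
$$
R_{2j}^\flat X=\mathbf y_j(N,\eta)\cdot\lambda^jX\quad\text{(clamped)},\qquad 
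R_{2j+1}^\flat X=\mathbf y_j(N,\eta)\cdot\lambda^{j+1}\tilde{\mathbf p}\quad\text{(free)}.\tag{4.5}
$$

**Proposition 4.5.** *Every $R_j$ is a constraint.*

*Proof.* Fix $M$, and take
$$
m\ge M+2,\qquad K=2m+1,\qquad\Lambda=\{\eta',2\eta',\dots,M\eta'\},\qquad h_n=h+\delta_n .
$$
Then $\Omega_{h_n}\subset\Omega_h$. Let $U\in\mathcal S(h_n)$, $N_n=(-\nabla h_n,1)$, and $W=(\mathbf w,\varphi):=W^{ln}$ with $1\le l\le M$. Consider the vector field
$$
\mathbf F:=\Sigma(W)^\top U_\theta-\Sigma(U_\theta)^\top W,
$$
in which the powers of $\lambda$ that occur in $W$ act on $U_\theta$. By symmetry,
$$
\nabla\cdot\mathbf F=(\mathcal LW)\cdot U_\theta=O(n^{-2m})\quad\text{in }L^2 .
$$

Choose a cutoff $\chi_1=\chi_2(x')\chi_3(x_3-h(x'))\in C_c^\infty(Z)$, with $\chi_2=1$ near $\operatorname{supp}\chi$ and $\chi_3=1$ near $0$. We claim that $\int\nabla\chi_1\cdot\mathbf F=O(n^{-\infty})$. On the support of $\chi_3'$ this follows from the decay of the profiles. Near the support of $\nabla\chi_2$ we have $h_n=h$, so all derivatives of $U_\theta$ are bounded there. We can then integrate by parts repeatedly in $x'$, with $x_3-h$ fixed.

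The divergence theorem in $\Omega_{h_n}$ now gives
$$
\int_B\chi_2\,(\mathbf F\cdot N_n)|_{\Gamma_{h_n}}\,dx'=O(n^{-2m}).\tag{4.6}
$$

In the clamped case, $\mathbf F\cdot N_n=-\mathbf w\cdot X_\theta$ on $\Gamma_{h_n}$, and
$$
\mathbf w|_{\Gamma_{h_n}}=\delta_n\,\partial_3\mathbf w|_{\Gamma_h}+O(n^{2-2m}).
$$

In the free case, $\mathbf F\cdot N_n=SN_n\cdot\tilde{\mathbf p}$ with $S=\sigma(W)$. We use the identity
$$
SN_n|_{\Gamma_{h_n}}=SN|_{\Gamma_h}+\int_h^{h_n}\operatorname{div}S\,dx_3-\sum_{\beta=1}^2\partial_\beta\int_h^{h_n}S^\beta\,dx_3 .
$$
The first term is $O(n^{-K})$, and $\operatorname{div}S=\lambda\mathbf w+O(n^{1-K})$. In (4.6) we move $\partial_\beta$ onto $\tilde{\mathbf p}$. We then replace each integral in $x_3$ by $\delta_n$ times the value of its integrand on $\Gamma_h$, with error $O(n^{2-2m})$.

In both cases, (4.6) becomes
$$
\int_B\delta_n\,e^{iln\eta'\cdot x'}\sum_{j=0}^K(ln)^{1-j}R_j[h]X_\theta\,dx'=O(n^{2-2m}).
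$$
Exactly one term of $\delta_ne^{iln\eta'\cdot x'}$ does not oscillate, namely $n^{-m}\chi$. The other terms are estimated by (4.3). Put $a_j:=n^{-j}\int\chi R_j[h]X_\theta$, so that $a_j=O(n^{-j})$. Multiplication by $n^{m-1}$ gives
$$
\sum_{j=0}^{M-1}l^{1-j}a_j=O(n^{3/2-m})+O(n^{-M})=O(n^{-M}),\qquad l=1,\dots,M.
$$
This is an invertible Vandermonde system, so $a_j=O(n^{-M})$. Hence $\int\chi R_j[h]X_\theta=O(n^{j-M})\to0$ for $j<M$, and Lemma 4.3 applies. ∎

**Proposition 4.6.** *If $F$ is a constraint, so is $F^\flat$.*

*Proof.* Suppose that $F$ involves derivatives of $h$ up to order $L\geq2$. Put $F_\alpha:=\partial F/\partial h_\alpha$ for $1\le|\alpha|\le L$. We first show, by downward induction on $\ell=L,\dots,2$, that $F_\alpha$ is a constraint when $|\alpha|=\ell$.

Let $\Lambda$ consist of $\ell+1$ pairwise nonparallel vectors, and let $m\ge2L$. Residual sets are dense. We can therefore choose $h_n$ with $\|h_n-h-\delta_n\|_{C^m}\le n^{-2m}$ at which the constraints $F$ and $F_\alpha$, $|\alpha|>\ell$, all hold.

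Let $U\in\mathcal S(h_n)$. Since $\|h_n-h\|_{C^L}=O(n^{L-m})$, we have $F_\alpha[h]X_\theta=O(n^{L-m})$ for $|\alpha|>\ell$. Taylor expansion of the identity $F[h_n]X_\theta=0$ then gives, in $L^2_{\rm loc}(B)$,
$$
F[h]X_\theta+\sum_{1\le|\alpha|\le\ell}(\partial^\alpha\delta_n)\,F_\alpha[h]X_\theta=O(n^{2L-2m}).
$$
Multiply by $n^{m-\ell}\chi_2e^{-in\zeta\cdot x'}$, with $\zeta\in\Lambda$ and $\chi_2$ as above, and integrate. By (4.3), the first term contributes $O(n^{3/2-\ell})$, which tends to zero because $\ell\ge2$. In the sum, the oscillating terms and the terms with fewer than $\ell$ derivatives on the exponential contribute $O(n^{-1})$. What remains is
$$
\sum_{|\alpha|=\ell}(i\zeta)^\alpha\int_B\chi\,F_\alpha[h]X_\theta\,dx'=O(n^{-1/2}),\qquad\zeta\in\Lambda .
$$
A binary form of degree $\ell$ is determined by its values on $\Lambda$. So each integral tends to zero, and Lemma 4.3 completes the induction.

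By repetition, all derivatives of $F$ in the variables $\mathbf h=(h_\alpha)_{|\alpha|\geq2}$ are constraints. So is the finite sum
$$
F^\flat=\sum_\gamma\frac{(-\mathbf h)^\gamma}{\gamma!}\,\partial_{\mathbf h}^\gamma F.\qquad∎
$$

**Theorem 4.7.** *Suppose that $P$ is irreducible or the coupling is nondegenerate. There is an integer $j_0$, depending only on the material and the coordinate frame, with the following property. For a residual set of $h\in\mathcal O$, every $U\in\mathcal S(h)$ satisfies*
$$
\partial_t^{2j_0}U=0\quad\text{and}\quad\Sigma(\partial_t^{2j_0}U)N=0\qquad\text{on }\Gamma_h\times I .
$$

*Proof.* By Proposition 4.2 there are indices $j_1,j_2,j_3$ and horizontal vectors $\eta^1,\eta^2,\eta^3$ such that
$$
\Delta(N):=\det\big(\mathbf y_{j_1}(N,\eta^1),\ \mathbf y_{j_2}(N,\eta^2),\ \mathbf y_{j_3}(N,\eta^3)\big)
$$
is nonzero for some $N=(N_1,N_2,1)$. By analyticity it is nonzero on a dense open set of such $N$. For a residual set of $h$, it is therefore nonzero at every rational point of $B$.

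By Propositions 4.5 and 4.6, the symbols in (4.5) are constraints. Take $j_0>\max(j_1,j_2,j_3)$. For a residual set of $h$, it follows that $\lambda^{j_0}X_\theta$ in the clamped case, and $\lambda^{j_0}\tilde{\mathbf p}$ in the free case, vanish at all rational points. By continuity they vanish on $B$. The other five Cauchy data vanish by the definition of $\mathcal S(h)$. ∎

**Remark.** The conclusion fails on every analytic surface when $Z$ and $I$ are small. There the Cauchy–Kovalevskaya theorem provides local solutions with arbitrary analytic Cauchy data.

### 4.4 Proofs of Theorems 2.1 and 2.2

Fix six frames whose third axes point in the positive and negative coordinate directions. Consider the countably many cylinders and intervals with rational data in these frames, together with both boundary conditions. One integer $j_0$ serves for all of them.

Call $Z$ a *window* of $\Omega=\Phi(\Omega_0)$ if, near $\overline Z$, the domain is the region above a smooth graph $h$ with $h|_{\overline B}\in\mathcal O$. This is an open condition on $\Phi$, and the map $\Phi\mapsto h|_{\overline B}$ is continuous. The map is also open: a small change of $h$, extended by a continuous extension operator and cut off, is realized by a small vertical displacement.

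Continuous open maps pull residual sets back to residual sets. For a generic shape, the conclusion of Theorem 4.7 therefore holds in every window of our countable family.

Fix such a shape, any partition, and a silent wave $U=(\mathbf p,\xi)$ on $I$. Every point of $\Gamma_D\cup\Gamma_N$ lies in a window whose portion of $\Gamma$ is contained in one of the two parts. Hence $V:=\partial_t^{2j_0}U$ has zero Cauchy data on $\Gamma_D\cup\Gamma_N$.

In particular $V\in C^\infty(I;H^1_0(\Omega)^4)$, so $V$ is smooth up to $\Gamma$ by regularity for the Dirichlet problem. By continuity, its Cauchy data vanish on all of $\Gamma$. Its extension by zero solves $\mathcal LV=0$ in $\mathbb R^3\times I$, and is smooth by ellipticity. Each component of $V$ is thus a confined solution of
$$
P_0(\partial)P_1(\partial)\cdots P_r(\partial)v=0 .
$$

Suppose that $|I|>T_i(\Omega)$ for $1\le i\le r$, a condition that is empty if $P$ is irreducible. Lemma 3.2 removes the factor $P_0$. The definition of $T_i$ removes the other factors one at a time, so $V=0$. Then $\mathbb A^{j_0}\mathbf p=0$, whence $\mathbf p=0$ and $\xi=0$.

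By Proposition 3.1, $T_\star=0$ in the irreducible case, and $T_\star\le\max_iT_i(\Omega)$ in the reducible nondegenerate case. Together with Proposition 3.3, this proves Theorem 2.2 and the implications (a)⇒(c) and (b)⇒(a) of Theorem 2.1. Baire's theorem gives (c)⇒(b). ∎

## 5 Examples

We use Voigt's notation and the standard forms of the tensors [2]. Put $H:=P_1\cdots P_r$. By uniqueness of factorization, $H$ is invariant under the symmetry group of the material. Its degree always refers to $\lambda$.

If $\mathcal C$ is isotropic with shear modulus $\mu$, then $\bar A(k)-\mu\,k\cdot k$ has rank at most two. Hence $\lambda+\mu\,k\cdot k$ divides $P$, and $T_\star>0$ for every shape and every $\mathcal E$.

### 5.1 Cubic crystals

In the classes $23$ and $\bar43m$, the permittivity is scalar and
$$
A(k)=c_{44}\,k\cdot k+(c_{12}+c_{44})kk^\top+\gamma\operatorname{diag}(k_i^2),\qquad\mathbf e(k)=2e_{14}(k_2k_3,k_1k_3,k_1k_2),
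$$
where $\gamma:=c_{11}-c_{12}-2c_{44}$.

**Proposition 5.1.** *If $e_{14}\ne0$, then $P$ is irreducible if and only if $\gamma\neq0$.*

*Proof.* If $\gamma=0$, then $\mathcal C$ is isotropic. Let $\gamma\ne0$. On the plane $k_3=0$,
$$
P=\big(\kappa(\lambda+A_{33})+4e_{14}^2k_1^2k_2^2\big)\det(\lambda+A'),
$$
where $A'$ is the upper $2\times2$ block of $A$. The first factor is irreducible and not monic. So the restriction of $H$ divides $\det(\lambda+A')$, and $\deg H\le2$.

If $\deg H=1$, then $H=\lambda+c\,k\cdot k$ by symmetry. But on the plane, $\det(A'-c\,k\cdot k)$ is a multiple of $(k\cdot k)^2$ plus $\gamma(c_{11}+c_{12})k_1^2k_2^2$. This is not zero, since $c_{11}+c_{12}>0$.

If $\deg H=2$, then $P=(\kappa\lambda+R(k))H$. Where $\kappa=0$, the polynomial $P(\cdot,k)$ is then zero or has degree two. Take $k=(1,\omega,\omega^2)$ with $\omega=e^{2\pi i/3}$. There $\kappa=\mathbf e\cdot\mathbf e=0$, and (2.2) shows that $P(\cdot,k)$ has degree exactly one, with leading coefficient
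$$
-\mathbf e\cdot A\mathbf e=-12e_{14}^2(c_{11}+2c_{12}+c_{44})\ne0 .
$$
Hence $H=1$. ∎

For gallium arsenide, $(c_{11},c_{12},c_{44})\approx(119,54,59)$ GPa and $e_{14}\neq0$ [2]. So $T_\star=0$ for a generic shape. Since reducibility is a Zariski closed condition, this example also shows that the materials with reducible $P$ lie in a proper algebraic subset of all materials.

### 5.2 Quartz

**Proposition 5.2.** *In the trigonal class $32$, the polynomial $P$ is irreducible if $c_{14}\neq0$, $c_{13}\ge0$ and $(e_{11},e_{14})\ne(0,0)$.*

*Proof.* On the plane $k_1=0$,
$$
P=\big(\kappa(\lambda+A_{11})+k_2^2(e_{11}k_2+e_{14}k_3)^2\big)\det(\lambda+A'),
$$
$$
A'=\begin{pmatrix}c_{11}k_2^2-2c_{14}k_2k_3+c_{44}k_3^2&-c_{14}k_2^2+(c_{13}+c_{44})k_2k_3\\-c_{14}k_2^2+(c_{13}+c_{44})k_2k_3&c_{44}k_2^2+c_{33}k_3^2\end{pmatrix}.
$$
As before, the restriction of $H$ divides $\det(\lambda+A')$. The invariant quadratic forms are $q=q_1(k_1^2+k_2^2)+q_3k_3^2$.

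If $\deg H=2$, then $\operatorname{tr}A'$ is the restriction of such a form, which contradicts $c_{14}\neq0$. If $H=\lambda+q$, then $\det(A'-q)=0$. The terms odd in $k_3$ give $A_{33}-q=(c_{13}+c_{44})k_2^2$, so $q_1=-c_{13}\le0$. This is impossible, because $q(k)$ is an eigenvalue of $\bar A(k)$. ∎

For $\alpha$-quartz, $c_{13}\approx11.9$ GPa, $|c_{14}|\approx17.9$ GPa and $|e_{11}|\approx0.17$ C/m² [3]. So again $T_\star=0$ for a generic shape.

### 5.3 Poled ceramics

For a ceramic poled along $x_3$, write $k_\perp^2=k_1^2+k_2^2$ and $e_*:=e_{15}+e_{31}$. Then
$$
\mathbf e(k)=(e_*k_1k_3,\ e_*k_2k_3,\ e_{15}k_\perp^2+e_{33}k_3^2),\qquad\kappa(k)=\kappa_{11}k_\perp^2+\kappa_{33}k_3^2 .
$$
With $\Theta:=e_{15}\kappa_{33}-e_{33}\kappa_{11}$, assume that
$$
\begin{gathered}
e_{15}\,e_{33}\,e_*\,\Theta\ne0,\qquad\Theta^2\ne e_*^2\kappa_{11}\kappa_{33},\\
c_{66}\le c_{44}+e_{15}^2/\kappa_{11},\qquad c_{44}\le c_{33}+e_{33}^2/\kappa_{33}.
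\end{gathered}\tag{5.1}
$$
These conditions hold for the constants of PZT-4 [2]:
$$
\begin{gathered}
(e_{15},e_{31},e_{33})=(12.7,\,-5.2,\,15.1)\ \mathrm{C/m^2},\qquad(\kappa_{11},\kappa_{33})=(6.46,\,5.62)\ \mathrm{nF/m},\\
(c_{33},c_{44},c_{66})=(115,\,25.6,\,30.6)\ \mathrm{GPa}.
\end{gathered}
$$

**Proposition 5.3.** *Under (5.1), for a generic shape and every partition,*
$$
T_\star=2\sqrt\rho\ \max_{x\in\overline\Omega}\ \min_{y\in\Gamma}\Big(\frac{|x'-y'|^2}{c_{66}}+\frac{(x_3-y_3)^2}{c_{44}}\Big)^{1/2}.
$$
*In contrast, $T_\star=\infty$ for a body of revolution about the poling axis with a rotation invariant partition.*

*Proof.* For $N=(0,0,1)$, the map in (N1) is $\operatorname{diag}(e_{15},e_{15},e_{33})$. Condition (N2) follows from $e_*\Theta\ne0$. So the coupling is nondegenerate.

The vector $(-k_2,k_1,0)$ is orthogonal to $\mathbf e(k)$. It is an eigenvector of $A(k)$ with eigenvalue $q_0=c_{66}k_\perp^2+c_{44}k_3^2$, so $\lambda+q_0$ divides $P$.

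The coefficient of $\lambda^2$ in $P$ is $\kappa\operatorname{tr}A+\mathbf e\cdot\mathbf e$. By the second condition in (5.1), it is not divisible by $\kappa$. Hence $\deg H\le2$, and there is at most one further monic factor $\lambda+q$. By symmetry, $q=q_1k_\perp^2+q_3k_3^2$. The eigenvalues of $\bar A$ on the coordinate axes give
$$
q_1\in\{c_{66},\ c_{11},\ c_{44}+e_{15}^2/\kappa_{11}\},\qquad q_3\in\{c_{44},\ c_{33}+e_{33}^2/\kappa_{33}\}.
$$
By (5.1) and $c_{11}>c_{66}$, we get $q\geq q_0$. By (2.5), the factor $\lambda+q_0$ attains the maximum in Theorem 2.2. This proves the formula.

In a body of revolution, consider the displacements that are invariant under rotations about the axis and odd under reflections in planes containing it. They form a nonzero subspace that is preserved by the uncontrolled evolution. A scalar potential with this symmetry is zero. These torsional waves are therefore silent for all time. ∎

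## 6 Conclusion

For a homogeneous solid of generic smooth shape, the factorization of one polynomial decides whether the electric flux gives approximate control in arbitrarily short time. For nondegenerate couplings, the only cause of delay is a wave of the bulk material that stays away from the boundary. The value $T_\star=0$ belongs to the quasi-static model, in which the speed of light is infinite; see [7] for the derivation of that model.

Several questions remain. The argument does not exhibit an explicit controllable shape, and it does not decide whether a ball or a cube of quartz has $T_\star=0$. It gives no estimate for the cost of the controls, which would be needed to restore the bound constraints of [1]. For reducible materials with degenerate coupling we have only the lower bound (2.4). We also do not know whether arbitrarily short times are possible when the flux acts on a small part of the boundary.

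## Appendix A. Proofs of Lemmas 4.1 and 4.4

### A.1 The half-space problem (Lemma 4.1)

For $\lambda\ge0$, the polynomial $\mu\mapsto P(\lambda,\eta+\mu N)$ has degree eight and is positive on $\mathbb R$. So four of its roots, counted with multiplicity, lie in the upper half-plane. The decaying solutions of (4.1) form a four-dimensional space. This space is the range of a Riesz projection for the associated first order system, and so it depends analytically on the parameters.

It remains to show that the four boundary conditions are independent on this space. Take a decaying solution with $\varphi(0)=0$ and with zero displacement or zero traction at $s=0$. Let $\boldsymbol\varepsilon$ and $\mathbf g$ be the strain and the potential gradient of the corresponding field.

Multiply the mechanical equations by $\overline{\mathbf w}$ and the conjugate of the electric equation by $\varphi$. After integration by parts and subtraction, the coupling terms cancel and we obtain
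$$
\int_0^\infty\big(\lambda|\mathbf w|^2+\mathcal C\boldsymbol\varepsilon:\overline{\boldsymbol\varepsilon}+\boldsymbol\kappa\mathbf g\cdot\overline{\mathbf g}\big)\,ds=0 .
$$
The field is then a rigid motion with constant potential. Since it decays, it is zero. ∎

### A.2 The oscillating solutions (Lemma 4.4)

On functions $e^{in\eta\cdot x}W(x',s)$ with $s=n(x_3-h(x'))$, the gradient acts as $n(i\eta+N\partial_s)+(\partial_1,\partial_2,0)$. Hence
$$
\operatorname{div}\Sigma=n^2\mathcal L_0+n\mathcal L_1+\mathcal L_2,\qquad\sigma N=n\mathcal B_0+\mathcal B_1,
$$
where $\mathcal L_0=Q(i\eta+N\partial_s)$. All coefficients are polynomials in the derivatives of $h$.

With $W_{-1}=W_{-2}=0$, solve successively
$$
\mathcal L_0W_j=-\mathcal L_1W_{j-1}-(\mathcal L_2-\lambda J)W_{j-2},\qquad s>0 .
$$
At $s=0$, impose $\varphi_0=1$ and $\varphi_j=0$ for $j\geq1$. Also impose $\mathbf w_j=0$ in the clamped case and $\mathcal B_0W_j=-\mathcal B_1W_{j-1}$ in the free case.

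Each of these problems has a unique rapidly decreasing solution. To construct it, extend the right side to a Schwartz function on $\mathbb R$ by a fixed extension operator. Then invert $-Q(\eta+\mu N)$ on the Fourier side, and correct the boundary values using Section A.1 with $\lambda=0$.

The solution operator is linear, and it depends smoothly on $N$ and on no other derivative of $h$. By induction, $W_j$ has the stated dependence on $(\lambda,h)$. The terms left after truncation at $j=K$ are $O(n^{1-K})$ in the equation and $O(n^{-K})$ in the traction.

The flat parts are the profiles obtained for affine $h$. In that case the profiles do not depend on $x'$, and $\mathcal L_1$, $\mathcal L_2$ and $\mathcal B_1$ annihilate them. The recursion reduces to $\mathcal L_0W_j=\lambda JW_{j-2}$, with homogeneous boundary conditions for $j\ge1$. So the odd profiles vanish, and the even ones satisfy the equations obtained by expanding (4.1) in powers of $\lambda$. ∎
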